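\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ltest}{\mathcal L_{Test}}

\title{Transformers Compute a Universal State Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard part of learning a finite-state predictor is finding its state function. We show that this part need not be learned. We construct a two-layer Transformer with $n^{o(1)}$ parameters, chosen before any data are seen, such that gradient descent on its output projection alone learns every stationary ergodic hidden Markov source from $n$ symbols with excess log loss $n^{-1+o(1)}$. With $L$ layers and online training, its per-symbol regret against finite-state predictors is at most $(\log n)^{-L+o(1)}$ on every individual sequence. For $S$ states and $A$ symbols, its state has dimension $(\log n)^{O(AS^2)}$, and we show that an exponent of this order is necessary. Count-based predictors cannot attain the same learning rate, nor can small one-layer Transformers with few heads.
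\end{abstract}

\section{Introduction}

\citet{Shannon} studied English by predicting each letter from those before it. Information theory later made finite-state machines the benchmark for such prediction, and called a predictor \emph{universal} if it does asymptotically as well as all of them \citep{FMG,MF}. \citet{BCV} asked whether the Transformer \citep{Vaswani} has this property. They split it into a \emph{state function} $\bar g$, computed by the embedding and attention layers, and an output rule, computed by the final projection. For data of finite Markov order, they argued that counting reaches the entropy with error $O(|\mathcal S|/n)$, provided that $\bar g$ keeps the relevant information and has range $\mathcal S$.

As they point out, the learner does not know which $\bar g$ to use. This is the real difficulty. A typical finite-state source has infinite Markov order, so keeping a window of symbols as the state makes $|\mathcal S|$ exponentially large. Learning the state function instead is a nonconvex problem. Yet frozen Transformers transfer well between unrelated tasks \citep{Lu}, which suggests a third possibility. Is there one small state function that serves all finite-state sources, and can a shallow Transformer compute it?

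Earlier work does not answer this question. Constructions for in-context prediction treat sources of bounded Markov order \citep{Rajaraman,Ekbote,Zhou}. The general constructions for automata and hidden Markov models use logarithmic depth \citep{Liu,Hu}, and simulating all automata at constant depth and polynomial size would imply $\mathsf{TC}^0=\mathsf{NC}^1$ \citep{Liu}. \citet{Akman} study optimally trained Transformers on non-Markovian data, and \citet{Dai} relate language models on hidden Markov data to regression on short-window features. Outside neural networks, tables of contexts guarantee error $O(1/\log n)$ \citep{Sharan}, and spectral methods need rank conditions \citep{Hsu}. Mixtures over models attain error $O(\log n/n)$ uniformly over sources \citep{WMF,Han}, but they provide neither a fixed representation nor a gradient method.

We answer both parts of the question affirmatively. The logits of all $S$-state models on short windows lie within $1/n$ of a single linear space of polylogarithmic dimension, and two attention layers compute a spanning set for it. What remains to be learned is a logistic regression. Gradient descent then attains a nearly parametric rate for every finite-state source, with no assumption of positivity, observability or solvability. The same network is universal for individual sequences, and each layer improves its regret bound by almost a factor of $\log n$. We also determine the dimension of such a state function up to a constant in the exponent. To our knowledge, no earlier result gives a nearly parametric rate for all hidden Markov sources by convex training on fixed features.

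The closest idea is spectral filtering \citep{Hazan}, which uses fixed features to learn symmetric linear dynamical systems. Our filters are nonlinear, and the argument is different. It combines the Taylor expansion of a log-partition function in a zero-free disc \citep{Barvinok} with norming sets for polynomials \citep{Jetter}. Other borrowed tools are credited where they are used.

\section{Definitions and Preliminaries}

The alphabet $\X$ has size $A\ge2$. Logarithms are natural, and $x_i^j=x_i\cdots x_j$.

\subsection{Finite-State Models and Sources}

An \emph{$S$-state model} is a family $M=(M_a)_{a\in\X}$ of nonnegative $S\times S$ matrices whose sum $T$ is stochastic. From state $s_{t-1}=i$, it emits $X_t=a$ and moves to $s_t=j$ with probability $M_a(i,j)$. These are the hidden Markov models. They include the finite-state predictors of \citet{FMG} and all predictors of finite Markov order, where $j$ is determined by $i$ and $a$. A model with fewer states is viewed as an $S$-state model by adding copies of one state.

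For a word $w$, put $M_w=M_{w_1}\cdots M_{w_{|w|}}$. Started in state $i$, the output has law $P_i(w)=(M_w\one)_i$. Started in a uniformly random state, it has law
\[
Q_M(w)=\one^\top M_w\one/S,\qquad\text{and we write}\qquad Q_M(a\mid w)=Q_M(wa)/Q_M(w).
\]
A \emph{finite-state source} is the two-sided stationary output of a model with irreducible $T$. Periodicity and zero entries are allowed. Its entropy rate is $h=H(X_1\mid X_{-\infty}^0)$.

\subsection{Transformers}

We use softmax attention with the relative positional encodings of \citet{Shaw}, residual connections, ReLU feedforward networks and real arithmetic. There is no layer normalization. Texts are padded on the left with a fixed symbol.

\paragraph{Input embedding layer} The symbol $x_t$ is mapped to a vector $z_t=E(x_t)\in\R^d$.

\paragraph{Attention layer} A layer has a span $k$ and a number of heads. Each head has matrices $W_Q,W_K,W_V$ and positional vectors $\kappa_j,\nu_j\in\R^d$ for $0\le j<k$. Its output at position $t$ is
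\[
\sum_{j=0}^{k-1}\alpha_{tj}(W_Vz_{t-j}+\nu_j),\qquad
\alpha_{tj}\propto\exp\langle W_Qz_t,\,W_Kz_{t-j}+\kappa_j\rangle,\qquad \sum_j\alpha_{tj}=1 .
\]
The outputs of all heads are added to $z_t$. The layer then replaces $z_t$ by $z_t+W_2\,\mathrm{ReLU}(W_1z_t+w_0)$.

\paragraph{Output projection matrix} The vector $z_t$ after the last layer is the value $\bar g(x_{\le t})$ of the state function. A matrix $W\in\R^{A\times d}$ turns it into the prediction
\[
q_W(\cdot\mid x_{\le t})=\mathrm{softmax}\big(W\bar g(x_{\le t})\big).
\]
Parameter counts include every entry of every matrix and positional vector.

\section{Performance Limits of Frozen Transformers}

We first construct the state function, then train the output projection, and then prove lower bounds. Appendix~\ref{sec:proofs} contains all proofs.

\subsection{Transformers as universal state functions}

Fix integers $L\ge1$, $b\ge2$ and $S\ge2$. Put $\ell=b^L$, let $n\ge\max\{A,S,2\ell\}$, and define
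\[
\Gamma=(AS\ell\log n)^{AS^2},\qquad \B=\{W\in\R^{A\times d}:\|W\|_F\le2\sqrt A\}.
\]
The constant in $\Gamma^{O(1)}$ is always absolute. For fixed $A,S,L$ and $b\le\log n$, the quantity $\Gamma$ is polylogarithmic in $n$.

\begin{theorem}\label{thm:state}
There is an $L$-layer Transformer, determined by $A,S,b,L,n$ alone, whose state function $\bar g$ depends only on the last $\ell$ symbols and has the following properties.
\begin{enumerate}
\item[(i)] Its dimension $d$, its number of heads, the magnitudes of its weights and $G=\max\|\bar g\|_2$ are at most $\Gamma^{O(1)}$. It has at most $\Gamma^{O(1)}(A^b+S^b)$ parameters.
\item[(ii)] For every $S$-state model $M$ with all entries at least $n^{-5}$, and every $0\le j\le\ell$, there is $W\in\B$ such that
\[
\big|\log q_W(a\mid x_1^\ell)-\log Q_M(a\mid x_{\ell-j+1}^\ell)\big|\le\frac1n
\qquad\text{for all }x_1^\ell\in\X^\ell,\ a\in\X .
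\]
\end{enumerate}
\end{theorem}

The lower bound on the entries only keeps the logits finite. The results below hold for models with arbitrary entries.

\subsection{Theoretical Guarantees and Limits}

The state function of Theorem~\ref{thm:state} is now frozen, and only $W$ is trained.

\paragraph{Dataset} In the stochastic setting, the learner sees one stretch $X_1^n$ of an unknown finite-state source, along with its $\ell$ symbols of initial context. In the individual-sequence setting, it predicts an arbitrary string $x_1^n$ one symbol at a time.

\paragraph{Loss criterion} The test loss of a predictor $q$ is $\Ltest(q)=\E[-\log q(X_1\mid X_{\le0})]$, with $q$ held fixed and the expectation taken under the stationary law. By ergodicity, this is its average loss on an infinite continuation of the training text, the criterion of \citet{BCV}. Its \emph{excess loss} is
\[
\Ltest(q)-h=\E\,\KL\big(\Pr(X_1=\cdot\mid X_{\le0})\,\|\,q(\cdot\mid X_{\le0})\big).
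\]

\paragraph{Gradient descent} We start at $W=0$ and project onto $\B$ after each step. \emph{Batch training} takes $\lceil2nAG^2\rceil$ gradient steps of size $G^{-2}$ on $-\frac1n\sum_{t=1}^n\log q_W(X_t\mid X_{<t})$ and returns $\widehat W$. \emph{Online training} predicts $x_t$ with the current matrix $W_t$, and then takes one gradient step of size $\sqrt{2A/n}/G$ on $-\log q_W(x_t\mid x_{<t})$.

\begin{theorem}\label{thm:source}
Every finite-state source has finite constants $\xi$ and $\tau$, depending only on the source, with the following property. If the source has at most $S$ states and $\ell\ge\tau$, then batch training gives
\[
\E\,\Ltest(q_{\widehat W})-h\le\Gamma^{O(1)}\Big(\frac1n+2^{-\ell/\xi}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:individual}
Let $x_1^n$ be any string, and let $P$ be the law of any $S$-state model with any initial distribution. Then online training gives
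\[
\sum_{t=1}^n-\log q_{W_t}(x_t\mid x_{<t})\le-\log P(x_1^n)+\frac{n\log S}{\ell}+\Gamma^{O(1)}\sqrt n .
\]
\end{theorem}

Substituting $b=\lceil\log n/\log\log n\rceil$ and $S=\lceil\log\log n\rceil$ removes all prior knowledge of the source. It gives $\Gamma=\exp O((\log\log n)^3)$ and $A^b+S^b=n^{o(1)}$, and $\ell/\log n\to\infty$ when $L\ge2$.

\begin{corollary}\label{cor:main}
Fix the alphabet and a depth $L\ge2$. For each large $n$, there is one frozen $L$-layer Transformer with $n^{o(1)}$ parameters such that:
\begin{enumerate}
\item[(a)] for every finite-state source, the expected excess loss after batch training is at most $n^{-1+o(1)}$ as $n\to\infty$;
\item[(b)] uniformly over strings of length $n$, online training has per-symbol regret at most $(\log n)^{-L+o(1)}$ against all models with at most $\log\log n$ states.
\end{enumerate}
If $S$ is instead a fixed bound on the number of states, the rate in (a) is $(\log n)^{O(LAS^2)}/n$.
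\end{corollary}

In particular, (b) attains the finite-state compressibility of every infinite sequence. The exponent of $n$ in (a) is already optimal for a coin of unknown bias.

Next we show that the exponent $AS^2$ in the dimension is necessary, however the state function is computed. Call a source \emph{resetting} if some symbol is emitted with probability at least $1/2$ from every state, and the law of the state after that symbol does not depend on the state before it.

\begin{theorem}\label{thm:dimension}
Fix $A\ge5$ and $S\ge2$, and let $\varepsilon>0$ be small enough. Call a map $\phi:\X^k\to\R^d$ \emph{$\varepsilon$-universal} if, for every resetting $S$-state source, some predictor $\mathrm{softmax}(W\phi)$ applied to the last $k$ symbols has excess loss at most $\varepsilon$.
\begin{enumerate}
\item[(a)] A two-layer Transformer computes an $\varepsilon$-universal map with $k=O(\log(1/\varepsilon))$ and $d\le(\log(1/\varepsilon))^{O(AS^2)}$.
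\item[(b)] There is $c=c(A,S)>0$ such that every $\varepsilon$-universal map with $k\ge\log(1/\varepsilon)$ has
\[
d\ge\left\lfloor\frac{c\log(1/\varepsilon)}{\log k}\right\rfloor^{(A-4)(S-1)^2}.
\]
\end{enumerate}
Thus, among maps with polylogarithmic window, the least dimension is $(\log(1/\varepsilon))^{\Theta(AS^2)}$.
\end{theorem}

Finally, we compare with the estimator and the single-layer architecture used by \citet{BCV}. Call a trained predictor \emph{count-based} if it depends on the context only through the shortest suffix that is absent from the training text. Examples are $k$-gram tables of any order, with back-off or smoothing, and context-tree weighting frozen after training.

\begin{theorem}\label{thm:shallow}
There is an absolute constant $C$ such that, for every $\rho\in(0,1/2]$, some source with eight states and three symbols has the following properties.
\begin{enumerate}
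\item[(a)] Every count-based predictor trained on $n$ symbols has excess loss at least $\rho\,n^{-\rho}/48$.
\item[(b)] Every one-layer Transformer with $J\ge1$ heads and $N\ge2$ parameters, each of magnitude at most $N$, has excess loss at least $(\rho/4)N^{-C\rho J}$.
\end{enumerate}
\end{theorem}

\subsection{Understanding the limits}

\paragraph{Range and dimension} Counting pays for the number of values that the state takes, whereas a linear output rule pays for its dimension. Our state function distinguishes all $A^\ell$ windows but has polylogarithmic dimension. This explains the gap between the exponent $\rho$ in Theorem~\ref{thm:shallow}(a), which can be arbitrarily small, and the exponent $1$ in Corollary~\ref{cor:main}(a).

\paragraph{Roles of the components} The first attention layer collects the window, and its feedforward network evaluates blocks of $b$ symbols. In each later layer, the positional encodings list the hidden paths through $b$ consecutive blocks, and softmax sums over those paths. The final state contains the log-likelihoods of the window under a fixed grid of reference models. The output projection interpolates between them to an accuracy far finer than the grid.

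\paragraph{Depth} Take $b$ proportional to $\log N$ and $n=2^\ell$ in Lemmas~\ref{lem:forget} and~\ref{lem:compare}. For every finite-state source and all large $N$, some $L$-layer Transformer with at most $N$ parameters then has excess loss at most $\exp(-c(\log N)^L)$, where $c>0$ depends on the source and on $L$. From two layers on, this beats every power law. With one layer and a fixed number of heads, Theorem~\ref{thm:shallow}(b) forces a power law. There is no conflict with the hardness of simulating automata. Prediction needs only a short window, and the network is superpolynomially large in the length of that window.

\section{Conclusion}

One frozen two-layer Transformer, with a trained output projection, predicts every finite-state source at a nearly parametric rate and is universal for individual sequences. The unknown state function costs a polylogarithmic dimension, whose exponent is proportional to the number of parameters of the source.

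The results are asymptotic, and the sample size at which Corollary~\ref{cor:main}(a) takes effect depends on the source. The frozen layers are constructed, so it remains open whether pretraining finds a state function of this kind. We also do not know whether the regret in Corollary~\ref{cor:main}(b) is optimal for its depth, or whether one layer with many heads can match two.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The state function}

Put $D=AS^2$. For $\eta\in\R^D$, let $M^\eta_a(i,j)=e^{\eta(a,i,j)}$ and $\Lambda_w(\eta)=\log(\one^\top M^\eta_w\one)$. These matrices need not be normalized. The point of the first lemma is that its coefficients do not depend on $w$.

\begin{lemma}\label{lem:linear}
Let $m\ge1$, $B>0$ and $\delta\in(0,1)$. Put
\[
p=\lceil\log_2(6/\delta)\rceil,\qquad \Delta=\frac1{8mDp^2},\qquad \mathcal N=\Delta\mathbb Z^D\cap[-B-1,1]^D .
\]
For every $\eta^*\in[-B,0]^D$, there is $c\in\R^{\mathcal N}$ with $\|c\|_1\le2$ such that
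\[
\Big|\Lambda_w(\eta^*)-\sum_{\eta\in\mathcal N}c_\eta\Lambda_w(\eta)\Big|\le\delta\qquad\text{for all words }w\text{ with }|w|\le m .
\]
\end{lemma}

\begin{proof}
Let $r=1/(4m)$ and $\Omega=\eta^*+[-r,r]^D\subset[-B-1,1]^D$. Fix $w$ and $v\in[-r,r]^D$. Expanding the matrix product over state paths gives, for complex $z$,
\[
\frac{\one^\top M_w^{\eta^*+zv}\one}{\one^\top M_w^{\eta^*}\one}=\E\,e^{zU},\qquad U=\sum_{t=1}^{|w|}v(w_t,i_{t-1},i_t),
\]
where the path $(i_t)$ is drawn in proportion to its weight under $\eta^*$. Since $|U|\le1/4$, we have $|\E e^{zU}-1|\le e^{1/2}-1<0.65$ for $|z|\le2$. So $\log\E e^{zU}$ is analytic on this disc and has modulus less than $2$. Its coefficient of $z^s$ is a homogeneous polynomial of degree $s$ in $v$, and has modulus at most $2^{1-s}$ by Cauchy's estimate. Truncating at $z=1$ gives a real polynomial $f_w$ of degree at most $p$ with
\[
|\Lambda_w-f_w|\le2^{1-p}\le\delta/3\quad\text{on }\Omega .
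\]

Now let $f$ be any real polynomial of degree at most $p$. Markov's polynomial inequality, applied in each coordinate, bounds every partial derivative of $f$ on $\Omega$ by $(p^2/r)\max_\Omega|f|$. Every point of $\Omega$ is within $\Delta$ of $\mathcal N\cap\Omega$ in the supremum norm, and $D\Delta p^2/r=1/2$. Hence $\max_\Omega|f|\le2\max_{\mathcal N\cap\Omega}|f|$.

It follows that $f|_{\mathcal N\cap\Omega}\mapsto f(\eta^*)$ is a well-defined linear functional of norm at most $2$. By the Hahn--Banach theorem, there is $c$ supported on $\mathcal N\cap\Omega$, with $\|c\|_1\le2$, such that $f(\eta^*)=\sum_\eta c_\eta f(\eta)$ for all such $f$. Applying this to $f_w$ leaves an error of at most $(1+\|c\|_1)\delta/3\le\delta$.
\end{proof}

The next lemma lets a small number of heads compute a log-sum-exp. Write $\sigma(y)=1/(1+e^{-y})$. Sums of shifted sigmoids were used in a similar way by \citet{Nair}.

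\begin{lemma}\label{lem:sigmoid}
Let $Y\ge1$, $\delta\in(0,1)$, $\omega=1/\log(10Y/\delta)$ and $m=\lceil(Y+\log(4/\delta))/\omega\rceil$. Then
\[
\Big|\omega\sum_{i=-m}^m\big(\sigma(y-i\omega)-\tfrac12\big)-y\Big|\le\delta\qquad\text{for }|y|\le Y .
\]
\end{lemma}

\begin{proof}
Let $F(y)=\omega\sum_{i\in\mathbb Z}[\sigma(y-i\omega)-\sigma(-i\omega)]$. The Fourier transform of $\sigma'$ at frequency $u$ is $\pi u/\sinh(\pi u)$. Poisson summation and the bound $x/\sinh x\le2e^{-x/2}$ for $x>0$ give
\[
|F'(y)-1|\le4\sum_{j\ge1}e^{-\pi^2j/\omega}\le5e^{-1/\omega}=\frac{\delta}{2Y}.
\]
Since $F(0)=0$, we get $|F(y)-y|\le\delta/2$. The terms with $|i|>m$ contribute at most $2\omega\sum_{i>m}e^{Y-i\omega}\le2e^{Y-m\omega}\le\delta/2$. Finally, $\sum_{|i|\le m}\sigma(-i\omega)=(2m+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Take $\mathcal N$ from Lemma~\ref{lem:linear} with $m=\ell+1$, $B=5\log n$ and $\delta=1/(4n)$. Then $|\mathcal N|\le\Gamma^{O(1)}$.

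\paragraph{Channels} Let $x_1^\ell$ be the current window. A \emph{channel} is a triple $(\eta,j,a)\in\mathcal N\times\{0,\dots,\ell\}\times\X$. It defines $\ell$ positive matrices by
\[
F_r=\one\one^\top\ \ (r\le\ell-j),\qquad F_r=M^\eta_{x_r}\ \ (r>\ell-j).
\]
Multiply $F_1$ on the left by $\one\one^\top$, and $F_\ell$ on the right by $M_a^\eta\one\one^\top$. After this change, every entry of $F_1\cdots F_\ell$ has logarithm
\begin{equation}\label{eq:feature}
\Lambda_{x_{\ell-j+1}^\ell a}(\eta)+(\ell-j)\log S .
\end{equation}
We evaluate the product along a $b$-ary tree, as in the usual bounded-depth circuits for matrix products. For $1\le u\le L$, a \emph{level-$u$ block} is the product of the matrices in one of the $\ell/b^u$ consecutive groups of length $b^u$. The logarithms of the entries of all blocks have magnitude at most $Y_0=(\ell+3)(B+1+\log S)$.

The vector $z_t$ has a constant coordinate equal to $1$, a one-hot copy of the current symbol, $\ell$ slots of size $A$, and one coordinate for each entry of each block of each channel. Thus $d\le\Gamma^{O(1)}$. The slots and block coordinates start at zero, and each is written once.

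\paragraph{First layer} Use span $\ell$ and one head for each slot, with $W_K=0$. Through the constant coordinate, the head for slot $r$ gives score $\log(8b\ell)$ to the position of $x_r$ and score $0$ to the others. It copies the attended one-hot vectors into its slot. The slot is then within $1/(8b)$, coordinatewise, of the one-hot vector of $x_r$.

For a level-$1$ group and a word $v\in\X^b$, let $y$ be the sum of the $b$ slot coordinates selected by $v$. If the group spells $v$, then $y\ge b-1/8$. Otherwise $y\le b-7/8$. So
\[
2\,\mathrm{ReLU}(y-b+3/4)-2\,\mathrm{ReLU}(y-b+1/4)
\]
is exactly the indicator that the group spells $v$. Linear combinations of these indicators write the exact log-entries of all level-$1$ blocks. This takes $2(\ell/b)A^b$ hidden units.

\paragraph{Layers $u=2,\dots,L$} These layers have span $S^{b-1}+1$ and a zero feedforward network. A log-entry of a level-$u$ block equals $y=\log\sum_{s=1}^{S^{b-1}}e^{y_s}$. Here $s$ indexes the sequences of intermediate states, and $y_s$ is a sum of $b$ log-entries of level $u-1$.

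Take $\omega$ and $m$ from Lemma~\ref{lem:sigmoid} with $Y=Y_0+1$ and accuracy $\delta'=1/(8n\ell)$. For each target coordinate, with basis vector $e$, and each $|i|\le m$, use one head with $W_Q=I$ and $W_K=W_V=0$. For $s\ge1$, let $\kappa_s$ be the indicator of the $b$ coordinates summed in $y_s$, and let $\nu_s=\omega e/2$. Let $\kappa_0$ equal $i\omega$ on the constant coordinate and zero elsewhere, and let $\nu_0=-\omega e/2$. This head outputs $\omega(\sigma(y-i\omega)-\frac12)e$. The heads together therefore write $y$ with error at most $\delta'$.

Log-sum-exp is $1$-Lipschitz in the supremum norm. So the largest error $e_u$ at level $u$ satisfies $e_1=0$ and $e_u\le be_{u-1}+\delta'$. By induction, $e_u\le\ell\delta'=1/(8n)$, and every argument $y$ stays in $[-Y,Y]$. The final state thus contains \eqref{eq:feature} for every channel, with error at most $1/(8n)$. It depends only on the window, since the later layers read no content from other positions. Counting the heads, positional vectors and hidden units proves (i).

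\paragraph{Output projection} Given $M$ and $j$, let $\eta^*\in[-B,0]^D$ be the entrywise logarithm of $M$, and take $c$ from Lemma~\ref{lem:linear}. In row $a$ of $W$, put weight $c_\eta$ on one top-level coordinate of each channel $(\eta,j,a)$. Then $\|W\|_F^2\le4A$. Up to a term that does not depend on $a$, the $a$th logit is within $1/(4n)+2/(8n)=1/(2n)$ of $\log Q_M(x_{\ell-j+1}^\ell a)$. Normalizing at most doubles this error, which proves (ii).
\end{proof}

\subsection{Individual sequences}

For any $S$-state model $M$, define a smoothed model by
\[
M'_a=(1-n^{-3})M_a+\frac{n^{-3}}{AS}\one\one^\top .
\]
Its entries are at least $n^{-5}$, and $M'_w\ge(1-n^{-3})^{|w|}M_w$ entrywise. Write $Q=Q_M$ and $Q'=Q_{M'}$.

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
Let $P'$ be the law of $M'$ with the same initial distribution as $P$. Then $-\log P'(x_1^n)\le-\log P(x_1^n)+1$. Following the averaging argument behind the finite-memory bounds of \citet{FMG} and \citet{Sharan}, consider
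\[
\Sigma=\sum_{j=0}^{\ell-1}\sum_{t=1}^n-\log Q'(x_t\mid x_{t-j}^{t-1}),
\]
and group its terms by $s=t-j$. At most $\ell^2$ terms have $s\le0$, and each is at most $5\log n$. For $1\le s\le n$, the terms add up to $-\log Q'(w_s)$, where $w_s=x_s^{\min(s+\ell-1,n)}$.

The words $w_s$ with $s$ in one residue class modulo $\ell$ tile a suffix of $x_1^n$. From any state, $M'$ emits $w_s$ with probability at most $SQ'(w_s)$. Hence $P'(x_1^n)\le\prod SQ'(w_s)$, where the product is over that class. Summing the logarithms over all $\ell$ classes gives
\[
\Sigma\le-\ell\log P'(x_1^n)+n\log S+5\ell^2\log n .
\]
Choose the $j$ with the smallest inner sum and apply Theorem~\ref{thm:state}(ii). This gives a fixed $W\in\B$ with total loss at most $-\log P(x_1^n)+n\log S/\ell+5\ell\log n+2$.

The losses are convex in $W$, with gradients of norm at most $\sqrt2G$. Projected online gradient descent from $0$ with step $\lambda$ therefore has regret at most $\|W\|_F^2/(2\lambda)+\lambda nG^2$ against $W$ \citep{Zinkevich}. For our step size, this is at most $G\sqrt{8An}$.
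\end{proof}

\subsection{Finite-state sources}

We need a short window to capture nearly all predictive information. The qualitative statement follows from \citet{BD}. Exponential rates were proved for path-mergeable models by \citet{Travers} and for observable models by \citet{GMR}. We must avoid both hypotheses, so we include a proof. The device of contracting a square root comes from the latter paper.

\begin{lemma}\label{lem:martingale}
Let $f$ be integrable and let $(\mathcal F_k)$ be a filtration of finite $\sigma$-fields. Put $f_k=\E[f\mid\mathcal F_k]$ and $R_k=\E[|f-f_k|\mid\mathcal F_k]$. Suppose that, for some $\gamma\in(0,1]$ and all $k$,
\[
\E[|f_{k+1}-f_k|\mid\mathcal F_k]\ge\gamma R_k .
\]
Then $\E[\sqrt{R_{k+m}}\mid\mathcal F_k]\le\frac12\sqrt{R_k}$ for $m=\lceil2^{26}/\gamma^2\rceil$.
\end{lemma}

\begin{proof}
Condition on an atom of $\mathcal F_k$ and reindex so that $k=0$. The case $R_0=0$ is trivial, so normalize to $f_0=0$ and $R_0=1$. Then $\E|f_k|\le1$ and $\E R_k\le2$ for all $k$.

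Let $\psi_s(y)=y^2$ for $|y|\le s$, and $\psi_s(y)=2s|y|-s^2$ otherwise. Put $\varphi=\psi_{256}$. The quantity $\varphi(y+u)-\varphi(y)-\varphi'(y)u$ is nonnegative. Comparing second derivatives in $u$ shows that it is at least $\psi_{128}(u)$ when $|y|\le128$. Jensen's inequality and the hypothesis give
\[
\E\varphi(f_{k+1})-\E\varphi(f_k)\ge(\gamma/32)^2\Pr(R_k>1/32,\ |f_k|\le128).
\]
Since $\E\varphi(f_m)\le512$, this probability is at most $1/128$ for some $k<m$. Also $\Pr(|f_k|>128)\le1/128$, so $\Pr(R_k>1/32)\le1/64$. By Cauchy--Schwarz,
\[
\E\sqrt{R_k}\le\sqrt{1/32}+\sqrt{2/64}=2/\sqrt{32}.
\]
The triangle inequality gives $\E[R_m\mid\mathcal F_k]\le2R_k$. Hence $\E\sqrt{R_m}\le\sqrt2\,\E\sqrt{R_k}\le1/2$.
\end{proof}

For a model $M$, let $I_\ell=I(s_0;X_{\ell+1}\mid X_1^\ell)$, computed with $s_0$ uniform.

\begin{lemma}\label{lem:forget}
Every $S$-state model has a finite $\xi$ such that $I_\ell\le\sqrt{2S}\,2^{-\lfloor\ell/\xi\rfloor}$ for all $\ell$. Adding copies of a state does not change $\xi$.
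\end{lemma}

\begin{proof}
Let $\mathcal V$ be the span of $P_1,\dots,P_S$ among signed measures on $\X^{\mathbb N}$, with total variation norm $\|\cdot\|$. The kernels of the seminorms $\|\mu\|_r=\sum_{|w|=r}|\mu(w)|$ decrease with $r$ and intersect in $\{0\}$. Since $\mathcal V$ has finite dimension, there are $r\ge1$ and $\gamma\in(0,1]$ with $\|\mu\|_r\ge\gamma\|\mu\|$ on $\mathcal V$. Put $m=\lceil2^{26}/\gamma^2\rceil$ and $\xi=rm$. These numbers depend only on $\mathcal V$.

Fix a state $i$, and take $f=\Pr(s_0=i\mid X_1^\infty)$ and $\mathcal F_k$ generated by $X_1^{kr}$. On an atom $X_1^{kr}=x$, consider the signed measure
\[
\mu(\cdot)=\Pr(s_0=i,\ X_{kr+1}^\infty\in\cdot\mid x)-f_k\Pr(X_{kr+1}^\infty\in\cdot\mid x).
\]
Conditioning on $s_{kr}$ shows that $\mu\in\mathcal V$. Its density with respect to the conditional law of the future is $f-f_k$. Thus $\|\mu\|=R_k$ and $\|\mu\|_r=\E[|f_{k+1}-f_k|\mid x]$. Lemma~\ref{lem:martingale} applies and gives
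\[
\E\sqrt{R_{jm}}\le2^{-j}\sqrt{R_0}\le2^{-j}\sqrt{2/S}.
\]

For $u\in[0,1]$ and $v\in(0,1]$, we have $u\log(u/v)-u+v\le(v-u)_++(u-v)_+\log(1/v)$. Both $(f-f_k)_+$ and $(f_k-f)_+$ have conditional mean $y=R_k/2$, and $y\le f_k$. Therefore
\[
\E[f\log(f/f_k)\mid\mathcal F_k]\le y\log(e/y)\le\sqrt{2y}=\sqrt{R_k}.
\]
Summing over $i$ gives $I(s_0;X_{j\xi+1}^\infty\mid X_1^{j\xi})\le\sqrt{2S}\,2^{-j}$. By the chain rule, the left side is at least $I_\ell$ whenever $\ell\ge j\xi$.
\end{proof}

\begin{lemma}\label{lem:compare}
For every source with at most $S$ states, some $W^*\in\B$ has excess loss at most $\beta:=SI_\ell+2/n$.
\end{lemma}

\begin{proof}
Take expectations and entropies under the stationary law $P$. We have $h\ge H(X_{\ell+1}\mid X_1^\ell,s_0)$, and the stationary distribution of $s_0$ is at most $S$ times the uniform one. Hence
\[
\E[-\log Q(X_{\ell+1}\mid X_1^\ell)]-h\le\sum_{i}\E_{P_i}\KL\big(P_i(\cdot\mid X_1^\ell)\,\|\,Q(\cdot\mid X_1^\ell)\big)=SI_\ell .
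\]
Using $P\le SQ$, the cost of replacing $Q$ by $Q'$ is
\[
\E\log\frac{Q(X_1^{\ell+1})}{Q'(X_1^{\ell+1})}+\E\log\frac{Q'(X_1^\ell)}{Q(X_1^\ell)}
\le\frac{2(\ell+1)}{n^3}+S\sum_{|w|=\ell}(Q'(w)-Q(w))_+ .
\]
The last sum equals $\sum_w(Q(w)-Q'(w))_+\le\ell n^{-3}$, so the cost is at most $1/n$. Theorem~\ref{thm:state}(ii), applied to $M'$ with $j=\ell$, costs a further $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Let $T$ be the irreducible transition matrix of the source, with stationary distribution $\pi$. Choose $\tau$ so that $\frac1m\sum_{j<m}T^j(i,i')\ge\pi(i')/2$ for all $i,i'$ and all $m\ge\tau$. Take $\xi$ from Lemma~\ref{lem:forget}. It suffices to bound the expected excess loss by $\Gamma^{O(1)}(\beta+1/n)$.

Write $U_t=X_{t-\ell}^{t-1}$. Let $p_t$ be the law of $X_t$ given the whole observed past, and let $\bar p(U_t)$ be its law given $U_t$. Put $d_H^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. Since $\bar p$ is the best predictor from the window, Lemma~\ref{lem:compare} gives
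\begin{equation}\label{eq:window}
\E\,d_H^2(p_t,\bar p(U_t))\le\Ltest(\bar p)-h\le\beta .
\end{equation}

\paragraph{Optimization} The training loss is convex and $G^2$-smooth. After $m$ projected steps of size $G^{-2}$ from $0$, it exceeds its value at any $W\in\B$ by at most $G^2\|W\|_F^2/(2m)$ \citep[Theorem~3.1]{Beck}. So the training loss of $\widehat W$ is at most that of $W^*$ plus $1/n$.

Let $\mathcal W\subset\B$ be a $1/(2nG)$-net of $\B$ with $\log|\mathcal W|\le Ad\log(1+8nG\sqrt A)\le\Gamma^{O(1)}$. Let $V$ be the net point nearest to $\widehat W$. Then $|\log q_V-\log q_{\widehat W}|\le1/n$ everywhere. We will twice use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:union}
\text{if }\E e^{Z_W}\le1\text{ for every }W\in\mathcal W,\text{ then }\E Z_V\le\log|\mathcal W| .
\end{equation}

\paragraph{Error on the training text} This step is the standard Hellinger argument \citep{BC}. Given the past, $\sqrt{q_W(X_t\mid U_t)/p_t(X_t)}$ has mean $1-\frac12d_H^2(p_t,q_W(\cdot\mid U_t))$. So \eqref{eq:union} applies to
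\[
Z_W=\frac12\sum_{t=1}^n\Big[d_H^2\big(p_t,q_W(\cdot\mid U_t)\big)-\log\frac{p_t(X_t)}{q_W(X_t\mid U_t)}\Big].
\]
For $W=V$, comparison with $W^*$ bounds the expected sum of the logarithms by $n\beta+2$. Define $g_W(u)=\frac12d_H^2(\bar p(u),q_W(\cdot\mid u))\in[0,1]$. The triangle inequality for $d_H$ and \eqref{eq:window} now give
\begin{equation}\label{eq:train}
\E\sum_{t=1}^n g_V(U_t)\le2\log|\mathcal W|+2n\beta+2 .
\end{equation}

\paragraph{Error under the stationary law} Let $\mu_W$ be the stationary mean of $g_W$. Cut the text into $m=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ segments of length $2\ell$. Let $Y_{W,s}\in[0,1]$ be the average of $g_W$ over the $\ell$ windows that start in the first half of segment $s$.

Condition on all states and symbols before that segment. Since $\ell\ge\tau$, the conditional mean of $Y_{W,s}$ is at least $\mu_W/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we can apply \eqref{eq:union} to $Z_W=m\mu_W/4-\sum_sY_{W,s}$. With \eqref{eq:train}, this yields
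\[
\E\mu_V\le\frac{16}{n}\Big(\ell\log|\mathcal W|+\E\sum_{t=1}^ng_V(U_t)\Big)\le\frac{\Gamma^{O(1)}}n+32\beta .
\]

\paragraph{Return to log loss} For any distributions $p$ and $q$,
\[
\KL(p\|q)\le\big(2+\log\max_a(p_a/q_a)\big)\,d_H^2(p,q)
\]
\citep[Lemma~4]{YB}. For $W\in\B$, we have $-\log q_W\le\log A+4\sqrt AG\le\Gamma^{O(1)}$. Therefore $\Ltest(q_{\widehat W})\le\Ltest(\bar p)+\Gamma^{O(1)}\mu_V+1/n$. Taking expectations and using \eqref{eq:window} completes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
For (a), note that once the window contains the reset symbol, the next symbol is conditionally independent of $s_0$. Thus $I_\ell\le2^{-\ell}\log A$. Apply Lemma~\ref{lem:compare} with $n=\lceil3/\varepsilon\rceil$, $L=2$ and $b=\lceil\sqrt{3\log_2n}\,\rceil$.

For (b), put $D_0=(A-4)(S-1)^2$, $p=\lfloor c\log(1/\varepsilon)/\log k\rfloor$ and $\delta=\varepsilon^{1/4}$. We may assume $p\ge1$. Implicit constants below depend only on $A$ and $S$. Since $\varepsilon\le k^{-p/c}$, taking $c$ small makes every quantity of the form $\varepsilon^{1/4}k^{O(p)}$ as small as we need.

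\paragraph{A family of sources} There is one idle state, and there are $S-1$ working states indexed by $\mathbb Z_{S-1}$. Four symbols are named $\mathsf{reset}$, $\mathsf{kill}$, $\mathsf{test}$ and $\mathsf{shift}$. For $a\ne\mathsf{reset}$, let $M_a=c_0\,\mathrm{diag}(1,C_a)$, where $c_0=1/(4AS)$ and the first block is the idle state. Take $C_{\mathsf{kill}}=0$ and $C_{\mathsf{test}}=e_0e_0^\top$, and let $C_{\mathsf{shift}}$ send $i$ to $i+1$. For the other $A-4$ symbols, let $C_a(i,j)=\theta_{a,i,j}$, where
\[
\theta\in\Theta=\{1+i/(kp):0\le i<p\}^{D_0}.
\]
From each state, the remaining probability is at least $1/2$ and goes to $\mathsf{reset}$. This symbol leads to the idle state or to working state $0$, with odds $1:\delta$. Each $\theta$ thus defines an irreducible resetting source $P^\theta$.

Let $\mu$ be the law of $k$ symbols under $\theta=(1,\dots,1)$, started in the idle state. Passing to any other $\theta\in\Theta$ multiplies each matrix entry by at least $1-1/(2k)$. The idle state always has stationary probability at least $1/4$. So $P^\theta\ge\mu/8$ on $\X^k$.

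\paragraph{Words that compute monomials} For $0\le i,j<S-1$, the word
\[
y_{a,i,j}=\mathsf{shift}^i\,a\,\mathsf{shift}^{S-1-j}\,\mathsf{test}
\]
satisfies $e_0^\top C_{y_{a,i,j}}=\theta_{a,i,j}e_0^\top$. For $\alpha\in\{0,\dots,p-1\}^{D_0}$, let $x_\alpha$ consist of $\mathsf{reset}$ followed by $\alpha_{a,i,j}$ copies of each $y_{a,i,j}$. For small $c$, we have $|x_\alpha|\le1+2SD_0p\le k$, and hence $\theta^\alpha\le e$.

After any past ending in $x_\alpha$, the state is idle or $0$ with odds $1:\delta\theta^\alpha$. The symbols $\mathsf{test}$ and $\mathsf{kill}$ then have probability at least $c_0/2$ each, and their log-odds equal
\[
\log(1+\delta\theta^\alpha)=\delta\theta^\alpha+O(\delta^2).
\]

\paragraph{The rank} Let $W_\theta$ attain excess loss at most $\varepsilon$ on $P^\theta$. Under $\mu$, a window ends in $x_\alpha$ with probability at least $c_0^{|x_\alpha|}$. Sum the excess losses over $\Theta$ and use $P^\theta\ge\mu/8$. This gives, for each $\alpha$, a window $u_\alpha$ ending in $x_\alpha$ at which the divergence of the prediction from the truth is at most
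\[
8\varepsilon p^{D_0}c_0^{-|x_\alpha|}\le\varepsilon k^{O(p)}
\]
for all $\theta\in\Theta$ at once. By Pinsker's inequality, the predicted log-odds $Z(\alpha,\theta)$ of $\mathsf{test}$ against $\mathsf{kill}$ at $u_\alpha$ are within $\sqrt\varepsilon\,k^{O(p)}$ of the true ones. So
\[
|Z(\alpha,\theta)/\delta-\theta^\alpha|\le\varepsilon^{1/4}k^{O(p)} .
\]

The square matrix $V=(\theta^\alpha)$ is the $D_0$-fold Kronecker power of a $p\times p$ Vandermonde matrix, whose nodes lie in $[1,2]$ and are $1/(kp)$ apart. Lagrange's formula bounds the entries of $V^{-1}$ by $(3kp)^{pD_0}=k^{O(p)}$. Thus $\|V^{-1}(Z/\delta-V)\|\le\varepsilon^{1/4}k^{O(p)}<1$, and $Z$ has rank $p^{D_0}$. But $Z(\alpha,\theta)$ is the inner product of $\phi(u_\alpha)$ with a difference of two rows of $W_\theta$, so its rank is at most $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
The source reveals its state only occasionally, like the hard example in the experiments of \citet{Hu}. It emits independent sentences
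\[
u_1v_1\cdots u_rv_r\ \#\ \Big(\sum_iu_iv_i\bmod2\Big),
\]
where the bits $u_i,v_i$ are uniform and $r\ge0$ has probability $\rho(1-\rho)^r$. Two states store the running sum between pairs, four store it together with $u_i$, and two store it after $\#$.

A sentence has mean length $2/\rho$. Let $\mathcal E_m$ be the event that the current symbol is the $\#$ of a sentence with at least $m$ pairs. Then
\[
\Pr(\mathcal E_m)=\frac\rho2(1-\rho)^m\ge\frac\rho2\,4^{-\rho m}.
\]
On this event, the past determines the next bit. So any loss incurred there counts in full toward the excess loss.

\paragraph{Count-based predictors} Put $m=\lceil\log_4(2n)\rceil$ and condition on $\mathcal E_{m+1}$. With probability at least $1/2$, the last $2m+1$ symbols do not occur in the training text. The prediction then depends only on these symbols. Given them, the preceding pair adds an independent Bernoulli$(1/4)$ term to the next bit, which therefore has entropy greater than $1/2$. The excess loss is at least $(\rho/8)4^{-\rho(m+1)}\ge\rho n^{-\rho}/48$.

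\paragraph{One layer} We combine the splitting of an attention head used by \citet{Sanford} with the correlation method of \citet{Hajnal}. Condition on $\mathcal E_m$ and on all of the past except the last $m$ pairs, which form uniform vectors $u,v\in\{0,1\}^m$. Let $\chi=\pm(-1)^{\langle u,v\rangle}$ equal $1$ if the next bit is $0$, and $-1$ otherwise. Let $\lambda(u,v)$ be the logit of $0$ minus the logit of $1$.

All queries are fixed, since the current symbol is $\#$. In each head, split the unnormalized attention weights into a part depending on $u$ and a part depending on $v$, giving each part half the weight of every fixed position. Any linear functional of the head's output then has the form
\[
\sigma\big(s(u)-s'(v)\big)\,y(u)+\sigma\big(s'(v)-s(u)\big)\,y'(v),
\]
where $s,s'$ are the logarithms of the two total weights and $y,y'$ are the two weighted averages.

The function $\lambda$ is a sum of at most $N+1$ terms, one for each hidden unit and one for the residual connection. Each term is thus a function of $2J$ numbers depending on $u$ and $2J$ numbers depending on $v$. These numbers, the term and its Lipschitz constant are all bounded by $N^{O(1)}$. Round the numbers to a grid of mesh $N^{-O(1)}$, fine enough to change $\lambda$ by at most $1/10$. Each term is now constant on each of $N^{O(J)}$ rectangles that partition $\{0,1\}^m\times\{0,1\}^m$.

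The matrix $((-1)^{\langle u,v\rangle})$ has operator norm $2^{m/2}$, so $|\E[\chi\one_R]|\le2^{-m/2}$ for every rectangle $R$. Hence
\[
\E[\chi\lambda]\le1/10+N^{O(J)}2^{-m/2}\le1/5
\]
for a suitable $m=O(J\log N)$. By convexity, the conditional loss is at least $\E\log(1+e^{-\chi\lambda})\ge\log2-\E[\chi\lambda]/2>1/2$. The excess loss is therefore at least $(\rho/4)4^{-\rho m}\ge(\rho/4)N^{-C\rho J}$.
\end{proof}

\end{document}
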